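# Optimal scaling of the random walk Metropolis on unimodal targets with polyhedral contours

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sherlock and Roberts analysed the random walk Metropolis exactly on elliptically symmetric unimodal targets. In high dimension its best efficiency there is 1.326, attained at acceptance rate 0.234. We ask how much of this survives when the contours are convex polytopes in $\mathbb R^d$ with at most $N$ facets. Proposals are spherically symmetric, and efficiency is the expected square jump distance divided by the mean coordinate variance. If $N/d\to\infty$ and $\log N=o(d)$, the best efficiency over all such targets and proposals is asymptotic to $16\pi e^{-2}\log(N/d)/d$. If $d^{-1}\log N\to c\in(0,\infty)$, its shortfall from 1.326 lies asymptotically between two absolute multiples of $e^{-4c}$. The examples are built from intersections of random slabs, whose limiting acceptance curves we compute. Their optimal acceptance rates take every value strictly between $e^{-2}$ and 0.234. For uniform targets on convex bodies, the 0.234 rule survives distortion of a ball by a factor $1+o(1)$, but it can fail under any fixed distortion.

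## 1. Introduction

The random walk Metropolis (RWM) samples from a density $\pi$ on $\mathbb R^d$ as follows. At the current state $X$ it draws a jump $Y$ from a symmetric distribution. The next state $X'$ is $X+Y$ with probability $\min\{1,\pi(X+Y)/\pi(X)\}$, and is $X$ otherwise.

Short jumps are usually accepted but achieve little, while long jumps are usually rejected. The best compromise, and the efficiency that it delivers, depend on the shape of the contours of $\pi$. The answers are known for ellipsoids and for cubes, and they differ greatly. This paper studies the passage between these two cases, measuring the complexity of a contour by its number of facets.

### 1.1. Existing results on the shape of the target

Roberts, Gelman and Gilks [14] obtained the optimal acceptance rate 0.234 for smooth product targets. Yang, Roberts and Rosenthal [19] treat a class of smooth dependent targets. Sherlock and Roberts [17] replaced independence and smoothness by a condition on the contours. For a spherically symmetric unimodal target, they showed that jumps of length $t$ are accepted with probability $\mathbb P(|X_1|>t/2)$. If $|X|/\sqrt d\to1$ and $t=2\mu$, the acceptance rate and mean square jump then tend to $2\Phi(-\mu)$ and $8\mu^2\Phi(-\mu)$. The maximiser, the acceptance rate there and the maximum are
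$$\hat\mu\approx1.19,\qquad \hat\alpha\approx0.234,\qquad \hat S^2\approx1.326. \tag{1}$$
Discontinuity of the density is no obstacle, since the uniform law on a ball is covered; see also [12].

For the cube and other discontinuous product targets, Neal, Roberts and Yuen [13] found the optimal rate $e^{-2}$, and an efficiency smaller by a factor of order $d$. For general targets with finite variance, Fill and Janson [6] bound the mean square jump by showing that linear functionals have positive lag-one autocorrelation.

The closest geometric result is due to Ball, Böröczky and Naor [3], who determine, up to absolute constants, the least isoperimetric quotient of a polytope with $N$ facets. Our Lemma 5 is their lower bound with the constant tracked. It is proved by the classical route, through Lindelöf's circumscribed polytope and Gluskin's Gaussian estimate for slabs [7]. Surface area describes only infinitesimal jumps, and we need bounds at every jump length and in every position of the polytope.

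Intersections of random slabs have been used to approximate the ball in volume [8, 10]. Chord lengths of a related random polytope, the high-dimensional Poisson–Voronoi cell, are studied in [1].

### 1.2. Efficiency and the class of targets

All chains are stationary and all jump distributions are spherically symmetric. Let $\sigma^2=d^{-1}\operatorname{tr}\operatorname{Cov}(X)$. We measure efficiency by the normalised expected square jump distance (ESJD)
$$S^2=\mathbb E|X'-X|^2/\sigma^2 .$$
When the covariance is a multiple of the identity, this is the criterion of [17] with standard deviations as scale parameters. The expected acceptance rate is abbreviated to EAR.

A target has *$N$-faceted contours* if it has finite variance and each non-empty set $\{\pi>u\}$, $u>0$, is, up to a null set, a convex polytope with at most $N$ facets. These polytopes need not be symmetric or similar to one another. Define
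$$S_*^2(d,N)=\sup S^2 ,$$
where the supremum is over all such targets and all spherically symmetric jump distributions.

We write $|K|$ and $|\partial K|$ for volume and surface area, and $B$ for the unit ball. The *volume radius* of $K$ is $(|K|/|B|)^{1/d}$. The vector $U$ is uniform on the unit sphere and $Z$ is standard Gaussian. The standard normal density and distribution function are $\phi$ and $\Phi$.

### 1.3. Outline

Section 2 gives finite-dimensional identities and inequalities, including the correction to the Sherlock–Roberts formula for non-spherical contours. Section 3 states the main bounds on $S_*^2(d,N)$, in Theorems 1 and 2. Section 4 finds the limiting acceptance curve of a random polytope and optimises it, in Theorems 3 and 4. Section 5 discusses what remains open. The longer proofs are in the Appendix.

## 2. Exact results in finite dimension

A jump $y$ is accepted with probability
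$$a(y)=\int\min\{\pi(x),\pi(x+y)\}\,dx .$$
Let $\bar\alpha(t)=\mathbb E\,a(tU)$ be the EAR for jumps of length $t$. Then
$$S^2=\mathbb E[|Y|^2\bar\alpha(|Y|)]/\sigma^2 .$$
For the uniform law on a convex body $K$ we write $a_K$, $\bar\alpha_K$ and $\sigma_K$, so that $a_K(y)=|K\cap(K+y)|/|K|$.

A target is a mixture of the uniform laws on its level sets. The function $a$ is the same mixture of the functions $a_K$, and $\sigma^2$ is at least the mixture of the $\sigma_K^2$. Therefore
$$S_*^2(d,N)=\sup_K\ \sup_{t>0}\ t^2\bar\alpha_K(t)/\sigma_K^2 , \tag{2}$$
where $K$ ranges over polytopes with at most $N$ facets.

Call a proposal *inward* if $|X+Y|<|X|$. Let $D(t)$ be the probability that a proposal of length $t$ is inward and is rejected.

**Lemma 1.** *For any target density,*
$$\bar\alpha(t)=\mathbb P(|X|\,|U_1|>t/2)-2D(t). \tag{3}$$

**Proof.** Ties $|X+Y|=|X|$ have probability zero. By reversibility, exactly half of the accepted proposals are inward, as in [17, Lemma 3]. Hence $\bar\alpha(t)=2\mathbb P(\text{inward})-2D(t)$. A proposal is inward precisely when $X\cdot U<-t/2$. □

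For a spherically symmetric unimodal target $D=0$, and (3) is Theorem 1 of [17]. Since $\mathbb E(\sqrt d\,U_1)^4\le3$, equation (3) also gives
$$\bar\alpha_K(t)\le48r^4/t^4\qquad\text{whenever }K\subset r\sqrt d\,B. \tag{4}$$

For a convex body with outward normal $n$, define the norm
$$p_K(y)=\frac1{2|K|}\int_{\partial K}|n\cdot y| .$$
The following inequalities are known; see [15].

**Lemma 2.** *For a convex body $K$, the function $a_K$ is non-increasing along rays, and*
$$1-p_K(y)\le a_K(y)\le e^{-p_K(y)} .$$

**Proof.** For a unit vector $u$ we have $a_K(tu)=|K|^{-1}\int_{u^\perp}(\ell-t)_+$, where $\ell$ is the length of the chord in direction $u$. This function of $t$ is non-increasing and convex, with slope $-p_K(u)$ at zero. It is also log-concave, by the Brunn–Minkowski inequality. □

The correction in (3) is small for nearly round bodies. The next result is proved in Appendix A.2.

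**Lemma 3.** *If $K$ is convex, $d\ge2$ and $\sqrt d\,B\subset K\subset(1+\delta)\sqrt d\,B$, then $D(t)\le2t\sqrt\delta$ for $t\le\sqrt d$.*

By *shell proposals* we mean $Y=2\mu R_dU$, where $R_d>0$ is independent of $U$ and tends to 1 in probability. The Gaussian law $N(0,4\mu^2I_d/d)$ is an example. For the targets below, $\mu$ is the transformed scale parameter of [17].

**Lemma 4.** *Let $K_d\subset2\sqrt d\,B$ be convex bodies with $\sigma_{K_d}\to1$. Suppose that $\bar\alpha_{K_d}(2\mu)\to A(\mu)$ for every $\mu\ge0$, with $A$ continuous. For shell proposals, the EAR and ESJD then converge uniformly in $\mu$ to $A(\mu)$ and $4\mu^2A(\mu)$. If the latter has a unique maximiser, the finite-dimensional optimal scalings and acceptance rates converge to those of the limit.*

**Proof.** For $R_d=1$, monotonicity gives locally uniform convergence, and (4) controls large $\mu$. Both limits are bounded and uniformly continuous as functions of $\log\mu$, so averaging over $R_d$ preserves uniform convergence. The limiting ESJD vanishes at $0$ and $\infty$, which gives the last assertion. □

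## 3. Limit results for arbitrary polyhedral contours

Throughout this section $d\to\infty$ and $N=N_d$. Put
$$\rho(d,N)=1-(N/d)^{-2/d}.$$

### 3.1. Subexponentially many facets

**Theorem 1.** *Suppose that $N/d\to\infty$.*

(i) *We have $S_*^2(d,N)\le(8\pi e^{-2}+o(1))\,\rho(d,N)$.*

(ii) *If also $\log N=o(d)$, then*
$$S_*^2(d,N)\sim\frac{16\pi}{e^2}\,\frac{\log(N/d)}d . \tag{5}$$
*Any sequence of uniform targets on polytopes with at most $N$ facets, and of spherically symmetric proposals, whose ESJD is asymptotic to (5) has EAR tending to $e^{-2}$.*

The upper bound is proved in Appendix A.3, and its attainment in Appendix A.7. With polynomially many facets, no arrangement improves on the order $1/d$ of the cube by more than a logarithm.

The theorem also bounds Monte Carlo variance. Some coordinate has lag-one autocorrelation $r\ge1-S^2/(2d)$. For a reversible chain, Jensen's inequality applied to the spectral measure shows that the integrated autocorrelation time is at least $(1+r)/(1-r)$. Linear maps preserve the number of facets, so we obtain the following.

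**Corollary 1.** *Let $N/d\to\infty$ and $\log N=o(d)$. For every target with $N$-faceted contours and every non-degenerate elliptically symmetric proposal, some linear functional has integrated autocorrelation time at least*
$$\Big(\frac{e^2}{4\pi}-o(1)\Big)\frac{d^2}{\log(N/d)} .$$

### 3.2. Exponentially many facets

Theorem 1(i) improves on $\hat S^2$ only when $\rho(d,N)$ is below about 0.39. For larger $N$ we use a different argument, which shows that flat facets force some inward proposals to be rejected.

**Theorem 2.** *There is an absolute constant $c_0>0$ such that, whenever $d^{-1}\log N\to c\in(0,\infty)$,*
$$\hat S^2-5e^{-4c}\le\liminf S_*^2(d,N)\le\limsup S_*^2(d,N)\le\hat S^2-c_0e^{-4c}.$$
*The lower limit is also strictly positive.*

The proof is in Appendices A.4 and A.7. Since $S_*^2(d,N)$ is non-decreasing in $N$, the two theorems identify two thresholds.

**Corollary 2.** *The best efficiency $S_*^2(d,N)$ stays bounded away from zero if and only if $\liminf d^{-1}\log N>0$. It tends to the elliptical value $\hat S^2$ if and only if $d^{-1}\log N\to\infty$.*

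The second assertion also uses the bound $S_*^2\le\hat S^2+o(1)$, valid for all $N$, which is contained in (10) below.

## 4. Random polytopes

Fix $c\in(0,\infty)$, and set
$$\rho=1-e^{-2c},\qquad \nu=\frac{1-\rho}{\rho}=\frac1{e^{2c}-1}.$$
Let $n_1,\dots,n_M$ be independent uniform unit vectors, where $d^{-1}\log M\to c$. Define $h$ by $M\,\mathbb P(\sqrt d\,|U_1|>h)=1$, and let
$$K_d=\{x:|n_i\cdot x|\le h\text{ for all }i\}. \tag{6}$$
This polytope has at most $2M$ facets and contains $hB$.

### 4.1. A limit theorem for EAR and ESJD

With $Z_1,Z_2$ independent standard normal variables, define
$$A_\nu(\mu)=\mathbb E\left[\Big(\mathbb E\big[e^{\mu|Z_1+\sqrt\nu Z_2|/\nu}\,\big|\,Z_1\big]\Big)^{-\nu}\right]. \tag{7}$$

**Theorem 3.** *We have $h/\sqrt d\to\sqrt\rho$. The following limits hold in probability with respect to the normals.*

(i) *The quantities $\max_{x\in K_d}|x|/\sqrt d$ and $\sigma_{K_d}$ tend to 1. So does $|X|/\sqrt d$, for $X$ uniform on $K_d$.*

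(ii) *For shell proposals, the EAR and ESJD tend to $A_\nu(\mu)$ and $4\mu^2A_\nu(\mu)$, uniformly in $\mu$.*

The proof is in Appendix A.5. By part (i), these targets satisfy the thin-shell condition of [17], and they lie between concentric balls whose radii have ratio tending to $\sqrt{1+\nu}$. We may choose deterministic realisations along which all the limits hold.

### 4.2. Asymptotically optimal scaling and acceptance rate

**Theorem 4.** *For each $\nu>0$, the function $4\mu^2A_\nu(\mu)$ has a unique maximiser. The maximum $\hat S_\nu^2$ and the corresponding acceptance rate $\hat\alpha_\nu$ are continuous in $\nu$, and $\hat\alpha_\nu\ge e^{-2}$.*

(i) *As $\nu\to\infty$, $\hat\alpha_\nu\to e^{-2}$ and $\hat S_\nu^2\sim8\pi e^{-2}/\nu$.*

(ii) *For every $\nu$,*
$$0\le\hat S^2-\hat S_\nu^2\le\tfrac13\pi^2\hat\alpha\,\nu^2\le0.77\nu^2 .$$

(iii) *As $\nu\to0$, $\hat S^2-\hat S_\nu^2\sim\frac13\pi^2\hat\alpha\nu^2$ and*
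$$\hat\alpha_\nu=\hat\alpha-\frac{\pi^2\phi(\hat\mu)}{6\hat\mu(3-\hat\mu^2)}\,\nu^2+o(\nu^2).$$

The last coefficient is approximately 0.171. The proof is in Appendix A.6.

As an illustration, allow $2^d$ facets, the number possessed by the $\ell_1$ ball. Then $\nu=1/3$, and the random polytope has limiting efficiency at least 1.24.

**Corollary 3.** *Consider uniform targets on convex bodies, explored with shell proposals.*

(i) *If $\sqrt d\,B\subset K_d\subset(1+\delta_d)\sqrt d\,B$ with $\delta_d\to0$, then the optimal EAR tends to $\hat\alpha\approx0.234$.*

(ii) *For each fixed $\delta>0$, there are bodies with $\sqrt d\,B\subset K_d\subset(1+\delta)\sqrt d\,B$ that satisfy the thin-shell condition and whose optimal EAR has a limit strictly below $\hat\alpha$.*

(iii) *Every value in $(e^{-2},\hat\alpha)$ is the limiting optimal EAR of the polytopes (6) for some $c$.*

**Proof.** In (i), comparison of volumes gives $|X|/\sqrt d\to1$. Also $\sigma_{K_d}\to1$, because a ball minimises the second moment among sets of given volume. Lemmas 1 and 3 give $\bar\alpha_{K_d}(2\mu)\to2\Phi(-\mu)$, and Lemma 4 applies. For (ii), rescale the polytopes (6) with $\nu$ small and use Theorem 4(iii). Part (iii) follows from the continuity of $\hat\alpha_\nu$ and its two limits. □

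## 5. Discussion

The elliptical contours of [17] can be relaxed, but only so far. For uniform convex targets, the 0.234 rule tolerates every vanishing distortion and can fail under any fixed one. For polyhedral contours, efficiency of the elliptical order requires exponentially many facets, and the elliptical constant requires superexponentially many.

For fixed $c$, our upper and lower bounds on $S_*^2$ do not coincide. Their ratio tends to 1 as $c\to0$, by Theorems 1(i) and 4(i), and they give the same order of shortfall as $c\to\infty$. The constant $c_0$ supplied by the proof is very small. We do not know whether the random polytopes are exactly optimal for each $c$. We have also not proved that $\hat\alpha_\nu$ is monotone, and the inequality $\hat\alpha_\nu<\hat\alpha$ is established only for small and for large $\nu$.

Some restriction on the proposal is necessary. Updating one random coordinate of a cube gives an ESJD of order one. The bounds describe the cost of choosing jump directions without reference to the facets.

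## Appendix

### A.1. Standard results

We use Gaussian concentration, Prékopa's theorem on marginals of log-concave functions, and the following facts.

* **Minkowski's inequality** [16]. If a polytope $K\subset\mathbb R^d$ has facets $F_i$ with normals $n_i$, and $L$ is a convex body, then $\sum_i|F_i|\max_{x\in L}n_i\cdot x\ge d\,|K|^{1-1/d}|L|^{1/d}$.
* **John's theorem** [16]. For each norm $p$ on $\mathbb R^d$ there is an inner-product norm $q$ with $q\le p\le\sqrt d\,q$.
* **Šidák's inequality** [18]. The Gaussian measure of an intersection of symmetric slabs is at least the product of their measures.
* **Anderson's inequality** [2]. For a norm $p$ and an orthogonal projection $P$, $p(Z)$ is stochastically at least $p(PZ)$.
* **The (B) theorem** [4]. For a norm $p$, the function $s\mapsto\log\mathbb P(p(Z)\le e^s)$ is concave.
* **Riesz's rearrangement inequality** [11]. Among sets $K$ of given volume, a ball maximises $\mathbb E\,a_K(\lambda Z)$.

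The density of $U_1$ is proportional to $(1-u^2)^{(d-3)/2}$. Consequently the density of $\sqrt d\,U_1$ tends to $\phi$ locally uniformly. Also, uniformly for $s$ in compact subsets of $(0,1)$,
$$\mathbb P(|U_1|>s)\sim\sqrt{\frac2{\pi d}}\;\frac{(1-s^2)^{(d-1)/2}}s . \tag{8}$$

### A.2. Proof of Lemma 3

Suppose that the inward proposal $x'=x+tU$ from $x\in K$ is rejected. Then $|x|>|x'|\ge\sqrt d\ge t$, and the point $|x|x'/|x'|$ lies outside $K$. The angle between $x$ and $x'$ is at most $\arcsin(t/|x|)\le\pi t/(2|x|)$.

Let $V$ be the normalised component of $U$ orthogonal to $x$. It is uniform among unit vectors in $x^\perp$. The great circle of radius $|x|$ that starts at $x$ in direction $V$ therefore leaves $K$ within arc length $\pi t/2$.

Unit-speed motion along these circles preserves the joint measure of $x$ and $V$, with $x$ given Lebesgue measure. The measure of the starting points that exit in a given time is at most that time multiplied by the outward flux. Thus
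$$|K|D(t)\le\frac{\pi t}2\int_{\partial K}\mathbb E(n\cdot V)_+\le\frac{\pi t}{4\sqrt{d-1}}\int_{\partial K}\sin\psi ,$$
where $\psi$ is the angle between a boundary point and its normal.

On $\partial K$ we have $n\cdot x\ge\sqrt d$. Hence $\cos\psi\ge(1+\delta)^{-1}$, which gives $\sin\psi\le\sqrt{2\delta}$. Also $d|K|=\int_{\partial K}n\cdot x\ge\sqrt d\,|\partial K|$. Substituting these bounds proves the lemma. □

### A.3. Proof of the upper bound in Theorem 1

**Lemma 5.** *If $N/d\to\infty$, then, uniformly over polytopes $K\subset\mathbb R^d$ with at most $N$ facets,*
$$\frac{|\partial K|}{|K|}\ge\frac{1-o(1)}{\sigma_K}\sqrt{\frac d{\rho(d,N)}} .$$

**Proof.** Let $n_i$ be the facet normals, let $L=\{x:|n_i\cdot x|\le1\text{ for all }i\}$, and let $v$ be the volume radius of $L$. The volume radius of $K$ is at most $\sigma_K\sqrt{d+2}$. Minkowski's inequality therefore gives
$$\frac{|\partial K|}{|K|}\ge\frac{dv}{\sigma_K\sqrt{d+2}} .$$
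It remains to show that $v^2\ge(1-o(1))/\rho(d,N)$. Passing to subsequences, suppose that $d^{-1}\log N\to c\in[0,\infty]$.

If $c=0$, put $u^2=2\log(N/d)$, so that $u\to\infty$ and $\rho(d,N)\sim u^2/d$. By Šidák's inequality, for large $d$,
$$\mathbb P(Z\in uL)\ge(1-2\Phi(-u))^N\ge e^{-2d/u}=e^{-o(d)} .$$
The centred ball with the volume of $uL$ has at least this Gaussian measure. Its radius $uv$ must therefore be at least $(1-o(1))\sqrt d$.

If $0<c<\infty$, take $1<r<(1-e^{-2c})^{-1/2}$. By (8), $N\,\mathbb P(|U_1|>1/r)\to0$. Hence $L$ eventually contains half of the volume of $rB$, and $v\ge2^{-1/d}r$.

If $c=\infty$, it suffices that $B\subset L$. □

Surface area determines the mean of $p_K(Z)$, whereas we need a negative moment. For a subspace $F$ with orthogonal projection $P_F$, put
$$m(F)=\mathbb E\,p_K(P_FZ)=\frac1{\sqrt{2\pi}\,|K|}\int_{\partial K}|P_Fn| .$$

**Lemma 6.** *Suppose that $m(F)\ge m>0$ for every $F$ of codimension at most $\sqrt d$. For large $d$, one of the following holds:*

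(a) $\mathbb E\,p_K(Z)^{-2}\le1/(4m^2)$;

(b) *$p_K(Z)/m$ is stochastically at least a variable $V>0$ with $\mathbb E|V^{-2}-1|=o(1)$, uniformly in $K$.*

**Proof.** Write $p=p_K$ and take $q$ from John's theorem.

Suppose first that the third largest principal value of $q$ is at least $2m$. Then $p(y)\ge2m|y|$ on a three-dimensional subspace. Anderson's inequality and $\mathbb E[1/\chi_3^2]=1$ give (a).

Otherwise $p(y)\le2m\sqrt d\,|y|$ on a subspace $F_0$ of codimension two, so $m(F_0)\le2dm$. For any $F$, let $b(F)$ be the maximum of $p$ over unit vectors in $F$, attained at $u$, and let $F'=F\cap u^\perp$. Then
$$|P_Fn|-|P_{F'}n|\ge\frac{(n\cdot u)^2}{2|P_Fn|},$$
with $0/0$ read as zero. Integration and the Cauchy–Schwarz inequality give
$$m(F)-m(F')\ge\frac{b(F)^2}{\pi\,m(F)} .$$

Starting from $F_0$, replace $F$ by $F'$ as long as $b(F)>d^{-1/5}m(F)$. Each replacement multiplies $m(F)$ by at most $\exp(-d^{-2/5}/\pi)$. After $\lfloor\pi d^{2/5}\log(2d)\rfloor+1=o(\sqrt d)$ replacements we would have $m(F)<m$, contrary to the hypothesis. The procedure therefore stops at a subspace with $m(F)\ge m$ and $b(F)\le d^{-1/5}m(F)$.

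Let $V=p(P_FZ)/m(F)$. Anderson's inequality gives the stochastic ordering, and Gaussian concentration gives $V\to1$ in probability. In particular, for large $d$,
$$\mathbb P(V\le2)\ge\tfrac12,\qquad \mathbb P(V\le\tfrac12)\le2^{-9}.$$
The (B) theorem, applied in $F$, then gives $\mathbb P(V\le s)\le s^4$ for $s\le\frac12$. Thus $V^{-2}$ is uniformly integrable, and (b) follows. □

Now let $K$ have at most $N$ facets and $\sigma_K=1$. Let $F$ have dimension $k\ge d-\sqrt d$. The sections $K_z=K\cap(z+F)$, $z\in F^\perp$, have at most $N$ facets, and the coarea formula gives
$$\int_{\partial K}|P_Fn|=\int_{F^\perp}|\partial K_z|\,dz .$$
Give $z$ the density $|K_z|/|K|$. Then $m(F)=(2\pi)^{-1/2}\,\mathbb E[|\partial K_z|/|K_z|]$. The conditional variance formula gives $\mathbb E\,\sigma_{K_z}^2\le d/k$.

Apply Lemma 5 in dimension $k$, followed by Jensen's inequality. Since $\rho(k,N)\sim\rho(d,N)$ uniformly in this range of $k$, the hypothesis of Lemma 6 holds with
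$$m\sim\sqrt{\frac d{2\pi\rho(d,N)}} .$$

Write $Y=|Y|U$ and $\tau=p_K(Y)$. Lemma 2 gives $\tau^2a_K(Y)\le\tau^2e^{-\tau}\le4e^{-2}$. Hence
$$S^2=\mathbb E\big[p_K(U)^{-2}\tau^2a_K(Y)\big]\le4e^{-2}\,\mathbb E\,p_K(U)^{-2}=4e^{-2}(d-2)\,\mathbb E\,p_K(Z)^{-2}. \tag{9}$$
By Lemma 6 this is at most $(8\pi e^{-2}+o(1))\rho(d,N)$. Together with (2), this proves (i). It also gives the upper bound in (5), since in that regime $\rho(d,N)\sim2\log(N/d)/d$.

Finally, suppose that a sequence of uniform targets attains the bound asymptotically. Then $m^2\,\mathbb E\,p_K(Z)^{-2}\to1$. This excludes case (a), and in case (b) it forces $p_K(Z)/m\to1$ in probability. Hence $\sqrt d\,p_K(U)/m\to1$ in probability as well.

Asymptotic equality in (9) now gives $\tau^2a_K(Y)\to4e^{-2}$ in probability. It follows that $\tau\to2$ and $a_K(Y)\to e^{-2}$ in probability, so the EAR tends to $e^{-2}$. □

### A.4. Proof of the upper bound in Theorem 2

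Let $K$ have at most $N$ facets, centroid zero and $\sigma_K=1$, so that $\mathbb E|X|^2=d$. Convergence of $\sqrt d\,U_1$ and its bounded fourth moment give
$$\sup_\mu4\mu^2\,\mathbb P(\sqrt d\,|U_1|>\mu)\to\hat S^2 .$$
Conditioning on $X$ in (3), we obtain, uniformly in $K$ and $t$,
$$t^2\bar\alpha_K(t)\le\hat S^2+o(1)-2t^2D(t). \tag{10}$$
We shall take $c_0\le0.3$, so we may assume that $t^2\bar\alpha_K(t)\ge1$. In particular $t\ge1$. It suffices to show that $D(t)$ is at least an absolute multiple of $e^{-4c}$ for all large $d$.

*Step 1: the relevant scales.* Write the volume radius of $K$ as $v\sqrt d$, so that $v^2\le1+2/d$. Since $\bar\alpha_K$ is non-increasing and $\mathbb P(|Z|^2\le d)\ge\frac12$, Riesz's inequality and (4) give
$$\bar\alpha_K(t)\le2\,\mathbb E\,a_K(tZ/\sqrt d)\le\frac{96v^4}{t^4}\,\frac{d^2}{(d-2)(d-4)}\le\frac{100v^4}{t^4}.$$
Thus $1\le t\le10v^2\le11$, and $v\ge10^{-1/2}$. Comparison of volumes gives $\mathbb P(|X|<\sqrt d/4)\to0$. Also $\mathbb P(|X|>2\sqrt d)\le\frac14$.

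*Step 2: most facets are tilted away from the radius.* Put $\eta=e^{-c}/10$ and $g=\eta^2/5$. For $x\in K$, let $n(x)$ be the normal of the facet met by the ray through $x$. Let $\psi(x)$ be the acute angle between $x$ and $n(x)$.

By (8), the directions making an angle of sine at most $\eta$ with some facet normal have total probability at most $N\eta^{d+o(d)}=10^{-d+o(d)}$. The part of $2\sqrt d\,B$ in these directions has volume $o(|K|)$, because $2/v<10$.

Let $\|\cdot\|$ be the gauge of $K$. The variable $\|X\|^d$ is uniform on $(0,1)$ and is independent of the boundary point $\Theta=X/\|X\|$. With probability at least $\frac34-o(1)$, we have both $|\Theta|/\sqrt d\in[\frac14,3]$ and $\sin\psi(\Theta)>\eta$. Therefore the set
$$G=\{x\in K:\ \|x\|\ge e^{-g/d},\ |x|/\sqrt d\in[\tfrac15,3],\ \sin\psi(x)>\eta\}$$
satisfies $|G|/|K|\ge(1-e^{-g})/2$.

*Step 3: short inward moves can leave $K$.* We perturb a point and retain only its current supporting hyperplane, as in the variance bound for Gaussian suprema of Ding, Eldan and Zhai [5].

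For $x_1\in G$, let $V$ be a uniform unit vector orthogonal to $x_1$. Put $\theta=\eta/\sqrt d$ and
$$x_2=e^{-g/d}\big(x_1\cos\theta+|x_1|V\sin\theta\big).$$
Let $V_1$ be the coordinate of $V$ along the component of $n(x_1)$ orthogonal to $x_1$. Then
$$\|x_2\|\ge e^{-g/d}\|x_1\|\big(\cos\theta+V_1\tan\psi(x_1)\sin\theta\big).$$
The event $\sqrt d\,V_1\ge1$ has probability at least 0.15 for large $d$. On it, the right-hand side is at least
$$1+\frac{\eta^2/2-2g-o(1)}d>1,$$
so $x_2\notin K$.

Use the radial coordinate $\xi=d\log(|x|/\sqrt d)$. In this coordinate, Lebesgue measure divided by $|K|$ has density $w(\xi)=v^{-d}e^\xi$. Take a uniformly rotated pair at angle $\theta$, with radial coordinates $\xi$ and $\xi-g$. Let $J(\xi)$ be the probability that the first point is in $K$ and the second is not. We have shown that
$$\int_{\mathcal R}J(\xi)w(\xi)\,d\xi\ge0.075(1-e^{-g})\ge g/15 , \tag{11}$$
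where $\mathcal R$ corresponds to $|x|/\sqrt d\in[\frac15,3]$.

*Step 4: passage to jumps of length $t$.* Define $I(\xi,\xi')$ in the same way as $J$, for a pair at distance $t$ with radial coordinates $\xi$ and $\xi'$. Let $k(\xi,\cdot)$ be the density of the radial coordinate of $x+tU$. By rotation invariance,
$$D(t)=\iint_{\xi'<\xi}w(\xi)\,k(\xi,\xi')\,I(\xi,\xi')\,d\xi'\,d\xi . \tag{12}$$

Suppose that $|x|=r\sqrt d$ with $r\in[\frac16,3]$, and that $\Delta=\xi'-\xi\in[-1,0]$. Then
$$\sqrt d\,U_1=\frac{rd\,(e^{2\Delta/d}-1)}{2t}-\frac t{2r}.$$
This is bounded, and its derivative in $\Delta$ is bounded away from zero, by absolute constants. Hence $k(\xi,\xi')\ge k_0$ on this range, for an absolute $k_0>0$.

Fix $\xi\in\mathcal R$, a pair $x_1,x_2$ as in the definition of $J(\xi)$, and $s\in(0,g)$. We claim that there is a point $x$, at distance $t$ from both $x_1$ and $x_2$, whose radial coordinate is $\xi-s$.

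Indeed, $\eta/6\le|x_1-x_2|\le0.31$ for large $d$. The points at distance $t$ from both form a sphere of radius at least 0.9, centred at the midpoint $z$ and orthogonal to $x_1-x_2$. Since $z\cdot(x_1-x_2)=(|x_1|^2-|x_2|^2)/2$ is bounded, the component of $z$ along $x_1-x_2$ is $o(|z|)$. On this sphere, $|x|$ therefore takes every value within 0.8 of $|z|$. The required value is $|z|+o(1)$, which proves the claim.

Rotate the triple uniformly. If $x_1\in K$ and $x_2\notin K$, then one of the moves $x_1\to x$ and $x\to x_2$ starts in $K$ and ends outside it. Thus
$$J(\xi)\le I(\xi,\xi-s)+I(\xi-s,\xi-g).$$
Multiply by $w(\xi)$ and integrate over $\xi\in\mathcal R$ and $s\in(0,g)$. Using (11), (12) and $w(\xi)\le e^gw(\xi-s)$, we find
$$g^2/15\le(1+e^g)D(t)/k_0 .$$
Since $g=e^{-2c}/500$, this is the required bound. □

### A.5. Proof of Theorem 3

Write $K=K_d$, and again use $\xi=d\log(|x|/\sqrt d)$. Put
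$$\Lambda_d(\xi)=M\,\mathbb P(|n_1\cdot x|>h),$$
so that $\Lambda_d(0)=1$. By (8), $h/\sqrt d\to\sqrt\rho$ and $\Lambda_d(\xi)\to e^{\xi/\nu}$ locally uniformly. The same estimate shows that, for all small $\varepsilon>0$ and large $d$,
$$\mathbb P(x\in K)\le e^{-\Lambda_d(\xi)}\le\exp\big(-\tfrac12e^{\xi/(2\nu)}\big)\qquad(0\le\xi\le\varepsilon d). \tag{13}$$

*Containment.* Let $B_\varepsilon=e^\varepsilon\sqrt d\,B$. Suppose that $K\not\subset B_\varepsilon$. By convexity, $K$ then contains a ball of radius $(1-e^{-\varepsilon/2})h$ centred on the sphere $\xi=\varepsilon d/2$. That ball meets a fixed net of the sphere having $e^{O(d)}$ points. By (13), each net point belongs to $K$ with doubly exponentially small probability. Hence $\mathbb P(K\subset B_\varepsilon)\to1$.

*Two points.* Let $|x-x'|=t>0$, and let the two points have bounded radial coordinates $\xi$ and $\xi+\Delta$. Their angle $\theta$ satisfies $\sqrt d\,\theta\to t$.

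Conditionally on $n_1\cdot x>h$, equation (8) shows that $d(n_1\cdot x/h-1)$ converges in law to $\nu E$, where $E$ is standard exponential. Moreover
$$\frac{n_1\cdot x'}h=e^{\Delta/d}\left(\frac{n_1\cdot x}h\cos\theta+\frac{\sqrt{|x|^2-(n_1\cdot x)^2}}h\,V_1\sin\theta\right),$$
where $V_1$ is a coordinate of an independent uniform unit vector in $x^\perp$. It follows that $d(n_1\cdot x'/h-1)$ converges conditionally to $\nu(E+H)$, where
$$H=\frac{\Delta-t^2/2+t\sqrt\nu\,Z_2}\nu$$
is independent of $E$ and satisfies $\mathbb E\,e^H=e^{\Delta/\nu}$.

The expected number of slabs excluding $x$ but not $x'$ therefore tends to $e^{\xi/\nu}\,\mathbb E(1-e^H)_+$. The expected number excluding $x'$ tends to $e^{\xi/\nu}\,\mathbb E\,e^H$. The slabs are independent, so
$$\mathbb P(x,x'\in K)\to\exp\{-e^{\xi/\nu}Q(\Delta)\},\qquad Q(\Delta)=\mathbb E\max(1,e^H), \tag{14}$$
locally uniformly in $(\xi,\Delta)$. This is the bivariate extreme-value law of Hüsler and Reiss [9].

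*First moments.* For $t\ge0$, define
$$T_t=\frac1{|\sqrt d\,B|}\int_{B_\varepsilon}\mathbb P_U(x\in K,\ x+tU\in K)\,dx .$$
On the containment event, $\bar\alpha_K(t)=T_t/T_0$. The normalised volume element is $e^\xi d\xi$. For bounded $\xi$, the radial increment $\Delta$ of $x+tU$ converges in law to $N(t^2/2,t^2)$. By (13), (14) and dominated convergence,
$$\mathbb E\,T_0\to\Gamma(1+\nu),\qquad \mathbb E\,T_t\to\Gamma(1+\nu)\,\mathbb E\,Q(\Delta)^{-\nu}. \tag{15}$$

*Concentration.* Restrict the integral defining $T_t$ to pairs whose radial coordinates both lie in $[-L,L]$. By the preceding bounds, the discarded part has limiting expectation tending to zero as $L\to\infty$.

The second moment of the restricted integral involves two independently oriented pairs. A point $x$ from one pair and a point $z$ from the other are asymptotically orthogonal, in probability. If one slab excludes two such points, the projection of its normal onto their span has squared length at least $3\rho/2$. This has probability
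$$(1-3\rho/2)_+^{(d-2)/2}=o(1/M).$$
The limiting expected numbers of slabs excluding the two pairs therefore add, and the probability that both pairs lie in $K$ factorises in the limit. By bounded convergence, the variance of the restricted integral tends to zero. Thus $T_0$ and $T_t$ converge in probability to the limits in (15).

Convergence of $T_0$ and the containment show that $|X|/\sqrt d\to1$. As $K$ is symmetric, the rest of (i) follows.

*The formula.* Put $t=2\mu$ and $\Delta=2\mu z$, so that $z$ has limiting density $\phi(z-\mu)$. Direct integration gives
$$Q(2\mu z)=\Phi\Big(\frac{\mu-z}{\sqrt\nu}\Big)+e^{2\mu z/\nu}\Phi\Big(\frac{\mu+z}{\sqrt\nu}\Big)=e^{(\mu z-\mu^2/2)/\nu}\,\mathbb E\,e^{\mu|z+\sqrt\nu Z_2|/\nu}. \tag{16}$$
Hence $\mathbb E\,Q(\Delta)^{-\nu}=A_\nu(\mu)$.

The inner expectation in (7) is at least 1, so $A_\nu(\mu)$ is jointly continuous in $(\nu,\mu)$ by bounded convergence. Every subsequence has a further subsequence along which the limits hold almost surely for all rational $\mu$, and hence for all $\mu$ by monotonicity. Lemma 4 now gives (ii). □

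### A.6. Proof of Theorem 4

Equation (7) can be rewritten as
$$A_\nu(\mu)=\frac1{\sqrt{2\pi}}\int\left(\int e^{(\mu|w|+zw-w^2/2)/\nu}\frac{dw}{\sqrt{2\pi\nu}}\right)^{-\nu}dz .$$
The inner integral is log-convex in $(\mu,z)$. By Prékopa's theorem, $A_\nu$ is log-concave.

Thus $\log(\mu^2A_\nu(\mu))$ is strictly concave. It tends to $-\infty$ at both ends of $(0,\infty)$, because $A_\nu(\mu)\le2\Phi(-\mu)$ by (17) below. The maximiser is therefore unique. At the maximiser, $-2/\mu$ is a supergradient of $\log A_\nu$. Since $A_\nu(0)=1$, this gives $\hat\alpha_\nu\ge e^{-2}$.

Pointwise convergence of concave functions is locally uniform, and it implies convergence of maximisers when the limit has a unique maximiser. This proves continuity in $\nu$.

For (i), put $\mu=s/\sqrt\nu$. For fixed $Z_1$, the inner expectation in (7) equals $1+(s\sqrt{2/\pi}+o(1))/\nu$. Hence $A_\nu(s/\sqrt\nu)\to e^{-s\sqrt{2/\pi}}$. The limiting optimum is at $s=\sqrt{2\pi}$, which gives (i).

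For the remaining parts, define
$$V_b(u)=e^u\Phi(b+u/b)+e^{-u}\Phi(b-u/b).$$
Then $\partial_bV_b(u)=2\phi(b)e^{-u^2/(2b^2)}$. As $b$ increases from $0$ to $\infty$, $V_b(u)$ therefore increases from $e^{|u|}$ to $2\cosh u$.

Set $b=\mu/\sqrt\nu$ and $u=\mu z/\nu$ in (16), and use $2\Phi(-\mu)=e^{-\mu^2/2}\,\mathbb E\,e^{-\mu|Z_1|}$. This gives
$$2\Phi(-\mu)-A_\nu(\mu)=\nu^2\,\frac{\phi(\mu)}\mu\,R_\nu(\mu), \tag{17}$$
where
$$R_\nu(\mu)=\int e^{-\nu^2u^2/(2\mu^2)}\,\frac{e^{-\nu|u|}-V_b(u)^{-\nu}}\nu\,du .$$
The integrand lies between $0$ and $\log(1+e^{-2|u|})$, whose integral is $\pi^2/12$. Evaluating (17) at $\hat\mu$, where $\hat\mu\phi(\hat\mu)=\hat\alpha$, proves (ii).

As $\nu\to0$, dominated convergence gives $R_\nu\to\pi^2/12$. Differentiating under the integral and using $V_b(u)\ge e^{|u|}$ gives
$$|R_\nu'(\mu)|\le O(\nu^2)+4\nu^{-1/2}\phi(\mu/\sqrt\nu)\to0 ,$$
locally uniformly in $\mu>0$. Put $\kappa=\pi^2\nu^2/12$. Then
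$$A_\nu(\mu)=2\Phi(-\mu)-\kappa\,\phi(\mu)/\mu+o(\kappa)$$
locally uniformly, and this expansion may be differentiated once.

The maximiser tends to $\hat\mu$, which gives the asymptotic equality for $\hat S^2-\hat S_\nu^2$. The first-order condition $2A_\nu+\mu A_\nu'=0$ reads
$$4\Phi(-\mu)-2\mu\phi(\mu)=\kappa\,\phi(\mu)(1-\mu^2)/\mu+o(\kappa).$$
The left side vanishes at $\hat\mu$ and has derivative $2\phi(\hat\mu)(\hat\mu^2-3)\ne0$ there. The maximiser is therefore
$$\hat\mu+\frac{\kappa(\hat\mu^2-1)}{2\hat\mu(3-\hat\mu^2)}+o(\kappa).$$
Substitution into $A_\nu$ completes the proof of (iii). □

### A.7. Proof of the lower bounds in Theorems 1 and 2

For Theorem 2, take $M=\lfloor N/2\rfloor$ in (6). Then $\liminf S_*^2(d,N)\ge\hat S_\nu^2>0$. Put $x=e^{-2c}$. Theorem 4(ii) gives
$$\hat S^2-\hat S_\nu^2\le\min\Big\{1.33,\ \frac{0.77x^2}{(1-x)^2}\Big\}\le5x^2 ,$$
as one sees by treating $x\le0.57$ and $x>0.57$ separately.

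For Theorem 1(ii), let $\ell=\log(N/d)$, so that $\ell\to\infty$ and $\ell=o(d)$. Fix $c>0$ and let $\rho=1-e^{-2c}$. Theorem 3 provides polytopes $P_k\subset\mathbb R^k$ with at most $2e^{ck}$ facets and $\sigma_{P_k}\to1$. Each contains a centred ball of radius $h_k\sim\sqrt{\rho k}$, and therefore $|\partial P_k|/|P_k|\le k/h_k$.

Divide the coordinates as evenly as possible into $j=\lceil cd/\ell\rceil$ blocks. Their dimensions satisfy $k\sim\ell/c$ and $k\le\ell/c+1$. Let $K$ be the product of the corresponding $P_k$. Then $\sigma_K\to1$. Since $j=o(d)$, the number of facets of $K$ is at most $2je^cN/d\le N$ for large $d$.

Let $h$ be the least of the $h_k$ used, and propose $Y=\lambda Z$ with $\lambda=2\sqrt{2\pi}\,h/d$. By Lemma 2, a block of dimension $k$ remains in its polytope with probability at least
$$1-\frac{\lambda k}{\sqrt{2\pi}\,h_k}\ge1-\frac{2k}d .$$
The blocks are independent, their dimensions sum to $d$, and $k/d\to0$. The EAR is therefore at least $e^{-2}-o(1)$. Since $|Z|^2/d\to1$ in mean,
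$$S^2\ge(e^{-2}-o(1))\,\lambda^2d=(1-o(1))\,\frac{8\pi}{e^2}\,\frac{1-e^{-2c}}c\,\frac\ell d .$$
Letting $c\to0$ gives the lower bound in (5). □
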